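\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem,bbm}
\usepackage[margin=2.4cm]{geometry}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\OO}{\operatorname{O}}
\newcommand{\oo}{\operatorname{o}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\tb}{\widetilde{b}}
\newcommand{\htb}{\widehat{\tb}}
\newcommand{\tbeta}{\widetilde{\beta}}
\newcommand{\hvarrho}{\widehat{\varrho}}
\newcommand{\oX}{\overline{X}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\vare}{\varepsilon}
\newcommand{\bbone}{\mathbbm{1}}
\newcommand{\distr}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}
\renewcommand{\leq}{\leqslant}
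\renewcommand{\geq}{\geqslant}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Cor}[Lem]{Corollary.}
\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Deviations of the conditional least squares estimator\\[2mm]
for critical continuous state branching processes\\[2mm] with immigration}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For a critical continuous state branching process with immigration observed at
times $1,\ldots,n$, we prove that the conditional least squares estimator of the
growth rate obeys a large deviation principle with speed $n^{3/4}$. We also
describe its moderate deviations, and deduce that its limit law has a stretched
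exponential right tail with exponent $3/4$. The constants involve the ground
state energy of a quartic oscillator.
\end{abstract}

\section{Introduction}

Consider the continuous state and continuous time branching process with
immigration (CBI process) which starts from $X_0=0$ and solves
\begin{equation}\label{SDE}
 \dd X_t=(\beta+\tb X_t)\,\dd t+\sqrt{2cX_t}\,\dd W_t
 +\int_0^\infty\!\!\int_0^{X_{t-}} z\,\widetilde\Pi_0(\dd t,\dd y,\dd z)
 +\int_0^\infty z\,\Pi_1(\dd t,\dd z).
\end{equation}
Here $\beta,c\geq0$, $\tb\in\RR$, and the three noises are independent: $W$ is a
Wiener process, $\widetilde\Pi_0$ is a compensated Poisson random measure with
intensity $\dd t\,\dd y\,\mu(\dd z)$, and $\Pi_1$ is a Poisson random measure with
intensity $\dd t\,\nu(\dd z)$, see Dawson and Li \cite{DawLi}. Put
\[
 \tbeta:=\beta+\int_0^\infty z\,\nu(\dd z),\qquad
 C:=2c+\int_0^\infty z^2\,\mu(\dd z).
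\]
Barczy, K\"ormendi and Pap \cite[Theorem 3.1]{BKP} studied the conditional least
squares (CLS) estimator $\htb_n$ of $\tb$, computed from $X_1,\ldots,X_n$ with
$\tbeta$ unknown. In the critical case $\tb=0$, with $\tbeta>0$ and finite eighth
moments, they proved that it exists with probability tending to one, and that
\begin{equation}\label{zeta}
 n\htb_n\distr\zeta:=
 \frac{\int_0^1\cY_t\,\dd\cY_t-\cY_1\int_0^1\cY_t\,\dd t}
      {\int_0^1\cY_t^2\,\dd t-\bigl(\int_0^1\cY_t\,\dd t\bigr)^2},
 \qquad \dd\cY_t=\tbeta\,\dd t+\sqrt{C\cY_t}\,\dd W_t,\quad \cY_0=0.
\end{equation}
For Galton--Watson processes with immigration, such limits go back to Wei and
Winnicki \cite{WW}. Huang et al.\ \cite{HMZ} treated weighted CLS estimators for
CBI processes. Recently, Anne et al.\ \cite{Anne} developed least squares limit
theory for affine processes near a unit root, and Lu \cite{Lu} found the limit
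laws of weighted estimators of the immigration mean in the recurrent critical
case. These are results on convergence in distribution. We ask how unlikely it is
that $\htb_n$ misses criticality by much more than $1/n$, and, in particular, what
the tails of $\zeta$ are.

The closest results we know of concern other models or other estimators. Bercu
\cite{Ber} obtained large deviations for the least squares estimator in Gaussian
autoregression, including the unit root case, and Bercu et al.\ \cite{BCS} treated
non-stationary Ornstein--Uhlenbeck processes. Zani \cite{Zani} and du Roy de
Chaumaray \cite{Roy1,Roy2} considered maximum likelihood estimators for the
continuously observed Cox--Ingersoll--Ross (CIR) model, that is, for
\eqref{SDE} with $\mu=\nu=0$. In all these papers the speed is the length of the
observation period, and the analysis rests on Laplace transforms that can be
computed. Li and Li \cite{LiLi} proved Gaussian moderate deviations for exactly
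standardized statistics of branching processes with immigration. The estimator
$\htb_n$ involves $\sum_k X_k^2$, which has no positive exponential moments when
$C>0$ and to which the affine transform formula does not apply.

We assume $C>0$ and exponential moments for the jumps. We prove a large deviation
principle for $\htb_n$ with speed $n^{3/4}$, see Theorem \ref{main_LD}. For
$1/n\ll\delta\ll1$, Theorem \ref{main_MD} shows that
\[
 -\log\PP(\htb_n\geq\delta)\asymp(n\delta)^{3/4},\qquad
 -\log\PP(\htb_n\leq-\delta)\asymp\min\{n\delta,\,n^{3/4}\delta^{3/8}\},
\]
and gives the exact constants, except for negative deviations with
$\delta=\OO(n^{-2/5})$, where we obtain only the order. It follows that $\zeta$
has an exponential left tail but no positive exponential moment, see Corollary
\ref{main_tails}. To our knowledge these results are new even for the CIR model.
The pure immigration case $C=0$ and the estimator of $\tbeta$ are not considered.

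Two ideas in the proofs come from elsewhere. The cost of confining a Markov
process is given by a principal eigenvalue, as in Donsker and Varadhan \cite{DV},
and we transfer it from the diffusion limit by a block argument in the manner of
Mogul'skii \cite{Mog}. A single high excursion can produce a sublinear speed for
unbounded additive functionals of an ergodic process, see Nickelsen and Touchette
\cite{NT}. In our problem confinement and a high excursion have to occur together,
and the exponent $3/4$ comes from the balance of their costs.

\section{CBI processes}

We write $\RR_+:=[0,\infty)$, $x\lor y:=\max\{x,y\}$ and $x^+:=x\lor0$. The letter
$K$ stands for finite positive constants which do not depend on $n$ and may change
from line to line. The law of a process started from $x$ is $\PP_x$, and
$\PP:=\PP_0$. The measures $\mu$ and $\nu$ on $(0,\infty)$ integrate
$\min\{z,z^2\}$ and $\min\{1,z\}$, respectively. Throughout the paper we assume
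\begin{equation}\label{assumptions}
\begin{gathered}
 \tb=0,\qquad \tbeta>0,\qquad C>0,\\
 \int_1^\infty\ee^{\theta z}\mu(\dd z)<\infty\ \text{ for some }\theta>0,\qquad
 \int_1^\infty\ee^{\theta z}\nu(\dd z)<\infty\ \text{ for all }\theta>0.
\end{gathered}
\end{equation}
The branching and immigration mechanisms are then
\[
 \varphi(\lambda)=c\lambda^2+\int_0^\infty(\ee^{-\lambda z}-1+\lambda z)\,\mu(\dd z),
 \qquad
 \psi(\lambda)=\beta\lambda+\int_0^\infty(1-\ee^{-\lambda z})\,\nu(\dd z),
\]
and for $\lambda\in\RR_+$ we have
\begin{equation}\label{Laplace}
 \EE_x\ee^{-\lambda X_t}
 =\ee^{-xv(t,\lambda)-\int_0^t\psi(v(s,\lambda))\,\dd s},\qquad
 \partial_tv=-\varphi(v),\quad v(0,\lambda)=\lambda,
\end{equation}
see Duffie et al.\ \cite[Theorem 2.7]{DFS}. Thus, under $\PP_x$, the variable $X_1$
has the law of $\xi_x+\xi'$, where $(\xi_x)_{x\in\RR_+}$ is a subordinator with
Laplace exponent $v(1,\cdot)$, and $\xi'\geq0$ is independent of it. Let
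\[
 u(\theta):=\log\EE\ee^{\theta\xi_1},\qquad
 w(\theta):=\log\EE\ee^{\theta\xi'},\qquad
 \theta_*:=\sup\{\theta:u(\theta)<\infty\}.
\]
By Keller-Ressel and Mayerhofer \cite[Theorem 2.14]{KM}, for $\lambda<0$ and $x>0$
the expectation in \eqref{Laplace} is finite exactly when the differential
equation has a solution on $[0,t]$, and then \eqref{Laplace} holds with the
solution of smallest modulus. Here we use that $\psi$ is finite on $\RR$, which
also gives $w<\infty$ on $(-\infty,\theta_*)$. Since $\varphi$ is analytic near
$0$ and $\varphi(-\theta)\geq C\theta^2/2$ for $\theta>0$, we have
$0<\theta_*\leq2/C$. By the formulas for the first two moments
\cite[Section 2 and Proposition B.3]{BKP}, as $\theta\to0$,
\begin{equation}\label{uw}
 u(\theta)=\theta+\tfrac12C\theta^2+\OO(\theta^3),\qquad
 w(\theta)=\tbeta\theta+\tfrac12V_0\theta^2+\OO(\theta^3),\qquad V_0>0.
\end{equation}

\begin{Def}
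For $x,y\in\RR_+$ and a finite sequence $f=(f_0,\ldots,f_m)$ in $\RR_+$, put
\[
 \Lambda(x,y):=\sup_{\theta<\theta_*}\{\theta y-xu(\theta)\},\qquad
 A(f):=\sum_{k=1}^m\Lambda(f_{k-1},f_k).
\]
\end{Def}

The function $\Lambda$ is non-negative, convex and positively homogeneous, hence
subadditive, and
\begin{equation}\label{Lambda}
 \Lambda(x,x)=0,\qquad\Lambda(0,y)=\theta_*y,\qquad
 \Lambda(1,1+t)\sim\frac{t^2}{2C}\quad\text{as }t\to0.
\end{equation}
Let $d:=\lim_{\lambda\to\infty}\varphi(\lambda)/\lambda$, so that $d=\infty$ if
$c>0$, and $d=\int_0^\infty z\,\mu(\dd z)\in(0,\infty]$ if $c=0$. The left endpoint
of the support of $\xi_1$ is $\lim_{\lambda\to\infty}v(1,\lambda)/\lambda$, which
equals $\ee^{-d}$ by the equation for $v$. Hence $\Lambda(1,y)$ is finite for
$y>\ee^{-d}$ and infinite for $y<\ee^{-d}$.

We need the diffusion approximation with a varying starting point. If $L\to\infty$
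and $x_L/L\to y\in\RR_+$, then
\begin{equation}\label{diffusion}
 (L^{-1}X_{Lt})_{t\in\RR_+}\text{ under }\PP_{x_L}\ \distr\
 (\cY_t)_{t\in\RR_+}\text{ under }\PP_y
\end{equation}
in the Skorokhod space. Indeed, by Taylor's formula the generators converge
uniformly on each function in $C_{\mathrm c}^\infty(\RR_+)$. This space is a core
for the generator of $\cY$ by \cite[Theorem 2.7]{DFS}, so Kallenberg
\cite[Theorem 19.25]{Kal} applies.

\begin{Def}
Let $\tau:=2\tbeta/C$. Put $\gamma:=\inf_{a\in\RR_+}\gamma_a$, where
\[
 \gamma_a:=\inf_{h\in C^1_{\mathrm c}(\RR_+)\setminus\{0\}}
 \frac{\int_0^\infty\bigl(yh'(y)^2+(y-a)^2h(y)^2\bigr)y^{\tau-1}\,\dd y}
      {\int_0^\infty h(y)^2y^{\tau-1}\,\dd y}.
\]
\end{Def}

\begin{Rem}\label{oscillator}
The substitution $y=t^2/4$ shows that $\gamma_a$ is the ground state energy of the
radial quartic oscillator
$-\partial_t^2-\frac{2\tau-1}{t}\partial_t+(t^2/4-a)^2$. For $\tau=1/2$ this is, up
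to scaling, the family of operators of Montgomery \cite{Mon}. The constant $\gamma$
depends only on $\tau$, and it is positive, see the end of Appendix
\ref{app_small}.
\proofend
\end{Rem}

\section{Main results}

With $\Delta_k:=X_k-X_{k-1}$, let
\[
 \oX_n:=\frac1n\sum_{k=1}^nX_{k-1},\qquad
 S_n:=\sum_{k=1}^n(X_{k-1}-\oX_n)^2,\qquad Q_n:=\sum_{k=1}^n\Delta_k^2.
\]
The CLS estimator of $\ee^{\tb}$ is the slope
$\hvarrho_n:=S_n^{-1}\sum_{k=1}^nX_k(X_{k-1}-\oX_n)$, and
$\htb_n:=\log\hvarrho_n$, see \cite[Section 3]{BKP}. If $S_n=0$ or
$\hvarrho_n\leq0$, then the estimator of $\tb$ does not exist, and we set
$\htb_n:=-\infty$.

For $r\ne1$ and $f=(f_0,\ldots,f_m)$, define
\[
 F_r(f):=\frac1{r-1}\sum_{k=1}^mf_{k-1}(f_k-rf_{k-1}),\qquad
 \Gamma(r):=\sup\Bigl\{F_r(f):f_0=0,\ A(f)\leq\frac2C\Bigr\},
\]
where the supremum is over sequences in $\RR_+$ of all finite lengths. Finally, let
\[
 \Phi(G):=\Bigl(\frac{4\gamma}3\Bigr)^{3/4}G^{-1/4},\quad G\in[0,\infty],
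 \qquad\quad I(x):=\Phi(\Gamma(\ee^x)),\quad x\in[-\infty,\infty)\setminus\{0\},
\]
and $I(0):=0$.

\begin{Thm}\label{main_LD}
Suppose \eqref{assumptions} and $X_0=0$. Then $(\htb_n)_{n\in\NN}$ satisfies the
large deviation principle on $[-\infty,\infty)$ with speed $n^{3/4}$ and good rate
function $I$, and for all $x>0$,
\begin{equation}\label{LD_tails}
 \lim_{n\to\infty}\frac{\log\PP(\htb_n\geq x)}{n^{3/4}}=-I(x),\qquad
 \lim_{n\to\infty}\frac{\log\PP(\htb_n\leq-x)}{n^{3/4}}=-I(-x).
\end{equation}
The function $I$ is continuous as a map into $[0,\infty]$, and finite exactly on
$(-d,\infty)$. It is strictly decreasing on $(-d,0]$ and strictly increasing on
$\RR_+$.
\end{Thm}

\begin{Thm}\label{main_MD}
Suppose \eqref{assumptions} and $X_0=0$. Let $\delta_n\to0$ and
$n\delta_n\to\infty$. Then
\begin{equation}\label{MD_plus}
 \log\PP(\htb_n\geq\delta_n)\sim-\frac23\,(2\gamma n\delta_n)^{3/4}.
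\end{equation}
There is a constant $K$, independent of the sequence $(\delta_n)$, such that for
large $n$,
\begin{equation}\label{MD_order}
 \frac1K\leq
 \frac{-\log\PP(\htb_n\leq-\delta_n)}{\min\{n\delta_n,\,n^{3/4}\delta_n^{3/8}\}}
 \leq K.
\end{equation}
If also $n^{2/5}\delta_n\to\infty$, then
\begin{equation}\label{MD_minus}
 \log\PP(\htb_n\leq-\delta_n)\sim
 -\pi^{1/4}\Bigl(\frac{4\gamma n}3\Bigr)^{3/4}\Bigl(\frac{\delta_n}2\Bigr)^{3/8}.
\end{equation}
\end{Thm}

\begin{Cor}\label{main_tails}
The limit $\zeta$ in \eqref{zeta} satisfies
\[
 \log\PP(\zeta\geq x)\sim-\frac23(2\gamma x)^{3/4},\qquad
 -\log\PP(\zeta\leq-x)\asymp x\qquad\text{as }x\to\infty.
\]
Moreover, $I(x)\sim\frac23(2\gamma x)^{3/4}$ and
$I(-x)\sim\pi^{1/4}(4\gamma/3)^{3/4}(x/2)^{3/8}$ as $x\downarrow0$.
\end{Cor}

\begin{Rem}
For the CIR model, $u(\theta)=\theta/(1-c\theta)$,
$\Lambda(x,y)=(\sqrt y-\sqrt x)^2/c$ and $\tau=\beta/c$. In general the immigration
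enters $I$ only through its mean. Since $I(-\infty)=\infty$, the probability that
the estimator does not exist is $\oo(\ee^{-Rn^{3/4}})$ for every $R$. The more
likely direction of error depends on its size. A positive error $\delta_n$ is far
more likely than the negative one if $\delta_n\ll n^{-2/5}$, as
$(n\delta_n)^{3/4}\ll n\delta_n$, and beyond this point the ratio of the two
exponents decreases like $\delta_n^{-3/8}$, until they are of the same order for
fixed errors.
\proofend
\end{Rem}

\begin{Rem}
Here is an informal explanation of the speed. Keeping the process at a level
$\ell\ll n$ up to time $n$ has probability about $\ee^{-n/\ell}$ and makes $S_n$ of
order $n\ell^2$. A spike lasting a few steps then changes $\hvarrho_n$ by a fixed
amount if its height is of order $\sqrt n\,\ell$, which has probability about
$\ee^{-\sqrt n\,\ell}$. The product is largest for $\ell\asymp n^{1/4}$.
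\proofend
\end{Rem}

Since $X_0=0$, summation by parts gives
$2S_n(\hvarrho_n-1)=X_n^2-Q_n-2X_n\oX_n$. Therefore the event
\[
 E_n(r):=\Bigl\{S_n\leq\frac{X_n^2-Q_n-2X_n\oX_n}{2(r-1)}\Bigr\}
\]
is the union of $\{S_n=0\}$ with $\{\hvarrho_n\geq r\}$ if $r>1$, and with
$\{\hvarrho_n\leq r\}$ if $r<1$. We derive the results above from the next theorem,
where $\delta=\delta_n$.

\begin{Thm}\label{main_E}
Suppose \eqref{assumptions} and $X_0=0$. Then $N^{-1}\log\PP(E_n(r))\to-\Phi(G)$
in each of the following cases:
\begin{itemize}
\item[\textup{(a)}] $r\in(0,\infty)\setminus\{1\}$ is fixed, $N=n^{3/4}$, and
 $G=\Gamma(r)$, which is finite;
\item[\textup{(b)}] $r=1+\delta$, $\delta\to0$, $n\delta\to\infty$,
 $N=(n\delta)^{3/4}$, and $G=3/2$;
\item[\textup{(c)}] $r=1-\delta$, $\delta\to0$, $n^{2/5}\delta\to\infty$,
 $N=n^{3/4}\delta^{3/8}$, and $G=2^{3/2}/\pi$.
\end{itemize}
Furthermore,
\begin{itemize}
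\item[\textup{(d)}] if $\delta\to0$ and $n\delta\to\infty$, then \eqref{MD_order}
 holds with $E_n(1-\delta)$ in place of $\{\htb_n\leq-\delta\}$.
\end{itemize}
\end{Thm}

\noindent\textbf{Proof of Theorems \ref{main_LD} and \ref{main_MD}.}
Lemma \ref{spread} with $T=2$ gives $\PP(S_n=0)\leq\ee^{-n/K}$, while all our
speeds are $\oo(n)$. As $|\ee^{\pm\delta}-1|\sim\delta$, Theorem \ref{main_E}
yields \eqref{LD_tails}--\eqref{MD_minus}.

To obtain the properties of $I$, write $\Gamma(r)=\Psi(1/(r-1))$, where
\[
 \Psi(t):=\sup\Bigl\{t\sum_kf_{k-1}(f_k-f_{k-1})-\sum_kf_{k-1}^2:
 f_0=0,\ A(f)\leq\frac2C\Bigr\}.
\]
This function is convex and non-negative, with $\Psi(0)=0$. By (a) it is finite for
$t>0$ and for $t<-1$, hence it is finite and continuous on $\RR$. On each
half-line it is strictly monotone where it is positive. If $r>1$, a small multiple
of $(0,1,r+1)$ shows that $\Gamma(r)>0$. If $\ee^{-d}<r'<r<1$, a small multiple of
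$(0,1,r')$ does the same. If $0\leq r\leq\ee^{-d}$, then $A(f)<\infty$ forces
$f_k\geq rf_{k-1}$ for all $k$, so $\Gamma(r)=0$. In particular, $\Psi(t)\to\infty$
as $|t|\to\infty$. This gives the stated properties of $I$, as well as
$I(x)\to\infty$ as $x\to\infty$.

The upper bound for closed sets follows from \eqref{LD_tails} and monotonicity. By
strict monotonicity, $\PP(x\leq\htb_n<x+\vare)\sim\PP(\htb_n\geq x)$ for
$x,\vare>0$, and similarly on $(-d,0)$. This gives the lower bound for open sets.
\proofend

\medskip
\noindent\textbf{Proof of Corollary \ref{main_tails}.}
Let $\eta>0$. For all sufficiently large $x$, every limit point of
$x^{-3/4}\log\PP(n\htb_n\geq x)$ as $n\to\infty$ lies within $\eta$ of
$-\frac23(2\gamma)^{3/4}$. Otherwise there would be $x_j\to\infty$ and increasing
$n_j$ with $x_j/n_j\to0$ such that $\delta_{n_j}=x_j/n_j$ contradicts
\eqref{MD_plus}. Now apply \eqref{zeta} at continuity points and use monotonicity
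in $x$. The left tail follows from \eqref{MD_order} in the same way. The same
diagonal argument, with \eqref{LD_tails} in place of \eqref{zeta}, derives the
behaviour of $I$ at $0$ from \eqref{MD_plus} and \eqref{MD_minus}.
\proofend

\medskip
Replacing $X$ by $2X/C$ preserves \eqref{assumptions} and changes none of $E_n(r)$,
$\tau$ and $\Gamma$. \emph{From now on we assume $C=2$}, so $\tbeta=\tau$. We use the
notation
\[
 \ell:=n/N,\qquad\kappa:=2(\gamma/3)^{3/2},\qquad
 Q_n(z):=\sum_{k=1}^n\Delta_k^2\bbone_{\{X_{k-1}\lor X_k\leq z\}}.
\]
In all cases $N\to\infty$ and $\ell\to\infty$. The ratio $n\ell^2/N^2$ equals $1$,
$\delta^{-3}$ and $\delta^{-3/2}$ in cases (a), (b) and (c), respectively. Note that
\begin{equation}\label{Phi}
 \Phi(G)=\min_{\alpha>0}\Bigl(\alpha+\frac\kappa{\alpha\sqrt G}\Bigr),
 \qquad G\in(0,\infty).
\end{equation}

\section{Proof of the lower bounds in Theorem \ref{main_E}}

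We confine the process at the level $\ell$, and then make it follow a prescribed
sequence.

\begin{Lem}\label{tube}
For every $\eta\in(0,1/2)$ there is $\vare_0>0$ with the following property. Let
$\sigma>0$, and let $g=(g_0,\ldots,g_m)$ be positive sequences, depending on $n$,
such that $m=\oo(n)$, $g_0/\ell$ has a limit in $(0,\infty)$, and
\[
 \max_{1\leq k\leq m}|g_k/g_{k-1}-1|\leq\vare_0,\qquad
 \sum_{k=0}^m1/g_k\leq\vare_0.
\]
Then there is a constant $B$ such that, for large $n$, the event
\begin{gather*}
 \max_{k\leq n-m}X_k\leq B\ell,\qquad Q_{n-m}\leq Bn\ell,\qquad
 \max_{0\leq k\leq m}|X_{n-m+k}/g_k-1|\leq\eta,\\
 S_n\leq(\sigma+\eta)n\ell^2+\sum_{k=n-m}^{n-1}X_k^2
\end{gather*}
has probability at least $\exp\{-(\kappa\sigma^{-1/2}+\eta)N-(1+\eta)A(g)\}$.
\end{Lem}

\noindent\textbf{Proof.}
Apply Lemma \ref{confine} to the first $n-m$ steps, with $\eta/2$ in place of
$\eta$, and with $U$ so small that $|X_{n-m}/g_0-1|\leq\vare_0$. The bound on $S_n$
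then follows from
\begin{equation}\label{S_split}
 S_n\leq\sum_{k<n}(X_k-\oX_{n-m})^2\leq S_{n-m}+mB^2\ell^2+\sum_{k=n-m}^{n-1}X_k^2.
\end{equation}
It remains to consider $m$ steps from a point $x$ with $|x/g_0-1|\leq\vare_0$. By
\eqref{uw} we can choose $\theta_k=\OO(\vare_0)$ with $u'(\theta_k)=g_k/g_{k-1}$.
Let $\widetilde\PP$ have density
\[
 \exp\sum_{k=1}^m\bigl(\theta_kX_k-u(\theta_k)X_{k-1}-w(\theta_k)\bigr)
\]
with respect to $\PP_x$. Under $\widetilde\PP$, the conditional mean of $X_k$ is
$u'(\theta_k)X_{k-1}+w'(\theta_k)$, and its conditional variance is at most
$K(1+X_{k-1})$. Hence $X_k/g_k-x/g_0$ is the sum of the drift
$\sum_{j\leq k}w'(\theta_j)/g_j\in[0,K\vare_0]$ and a martingale with variance at
most $K\vare_0$. By Doob's inequality, the event
$F:=\{\max_k|X_k/g_k-1|\leq\eta\}$ satisfies
$\widetilde\PP(F)\geq1-K\vare_0/\eta^2$. The relative entropy of $\widetilde\PP$
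with respect to $\PP_x$ is
\[
 \mathcal H=\sum_{k=1}^m\Bigl[\bigl(\theta_ku'(\theta_k)-u(\theta_k)\bigr)
 \widetilde\EE X_{k-1}+\theta_kw'(\theta_k)-w(\theta_k)\Bigr]
 \leq(1+K\vare_0)A(g),
\]
because $\Lambda(g_{k-1},g_k)=g_{k-1}(\theta_ku'(\theta_k)-u(\theta_k))$,
$g_{k-1}\geq1/\vare_0$, and $\theta w'-w\leq K(\theta u'-u)$ near $0$. The entropy
inequality $-\widetilde\PP(F)\log\PP_x(F)\leq\mathcal H+\log2$ now gives
$\PP_x(F)\geq\frac14\ee^{-(1+\eta)A(g)}$ if $\vare_0$ is small.
\proofend

\medskip
\noindent\textbf{Case (a).}
Let $f=(f_0,\ldots,f_j)$ satisfy $f_0=0$, $A(f)<\infty$ and $F_r(f)>\sigma>0$. We show
\begin{equation}\label{lower_a}
 \liminf_{n\to\infty}N^{-1}\log\PP(E_n(r))\geq-A(f)-\kappa\sigma^{-1/2}.
\end{equation}
Since $A$ and $F_r$ are homogeneous of degrees $1$ and $2$, the lower bound
$-\Phi(\Gamma(r))$ then follows from \eqref{Phi}, whether or not $\Gamma(r)$ is
finite.

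Fix a small $\eta$, and then a small $\vare$. Apply Lemma \ref{tube} to the first
$n-j$ steps, with a geometric sequence $g$ such that $g_0=\ell$, $g_m=\vare N$, and
the ratio lies in $[1+\vare_0/2,1+\vare_0]$. Then $m=\OO(\log n)$ and
$\sum1/g_k\to0$. Moreover, $A(g)\leq K\vare N$ and $\sum g_k^2\leq K\vare^2N^2$,
where $K$ may depend on $\eta$ but not on $\vare$. This brings $X_{n-j}/N$ into
$[\vare/2,2\vare]$.

If $x_n/N\to x>0$, then Cram\'er's theorem \cite[Theorem 2.2.3]{DZ}, applied to
$\xi$, gives $\liminf N^{-1}\log\PP_{x_n}(X_1/N\in O)\geq-\Lambda(x,y)$ for each
neighbourhood $O$ of $y$. We apply this to the $j$ steps of the sequence $x+f$,
choosing the neighbourhoods backwards in time. By subadditivity $A(x+f)\leq A(f)$.
By compactness, uniformly in the starting point in $[\vare N/2,2\vare N]$, the event
$\max_{k\leq j}|X_{n-j+k}/N-f_k|\leq3\vare$ therefore has conditional probability
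at least $\ee^{-NA(f)-\oo(N)}$.

On the resulting event we have $\oX_n=\oo(N)$, and, using \eqref{S_split},
\[
 \frac{X_n}N=f_j+\OO(\vare),\quad
 \frac{Q_n}{N^2}=\sum_k(f_k-f_{k-1})^2+\OO(\vare),\quad
 \frac{S_n}{N^2}\leq\sigma+\eta+\sum_kf_{k-1}^2+\OO(\vare).
\]
Since
\begin{equation}\label{F_parts}
 F_r(f)=\frac{f_j^2-\sum_k(f_k-f_{k-1})^2}{2(r-1)}-\sum_kf_{k-1}^2,
\end{equation}
this event is contained in $E_n(r)$. Letting $\vare\downarrow0$ and then
$\eta\downarrow0$ proves \eqref{lower_a}.
\proofend

\medskip
\noindent\textbf{Case (b).}
Here $\delta\ell=N^{1/3}$. Let $\alpha>0$, $0<\sigma<\frac32\alpha^2$ and $y>0$, and
put
\[
 H:=\frac{3\alpha N}\delta,\qquad
 m:=\Bigl\lfloor\frac1\delta\sqrt{\frac H{y\ell}}\Bigr\rfloor,\qquad
 g_k:=\frac H{(1+\delta(m-k))^2}.
\]
Then $m\sim\ell\sqrt{3\alpha/y}$, $g_0/\ell\to y$ and
$\sum1/g_k\leq(m+1)/g_0\to\sqrt{3\alpha}\,y^{-3/2}$. So Lemma \ref{tube} applies
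when $y$ is large. By \eqref{Lambda},
\[
 A(g)\sim\delta H\int_0^\infty\frac{\dd s}{(1+s)^4}=\alpha N,\qquad
 \sum_kg_k^2\sim\frac{H^2}{3\delta}=3\alpha^2n\ell^2.
\]
On the event of that lemma, $\max_{k\leq n}X_k\leq2H$, $\oX_n=\oo(H)$ and
$n(1+\oX_n)=\OO(n\ell+H/\delta)=\oo(H^2)$. By Lemma \ref{expo}(ii), the part of this
event where $Q_n>\eta H^2$ has probability at most $\ee^{-\eta H/K}$, which can be
ignored because $H/N\to\infty$. As $H^2/(2\delta)=\frac92\alpha^2n\ell^2$ and
$\sigma+3\alpha^2<\frac92\alpha^2$, the remaining part lies in $E_n(1+\delta)$ if
$\eta$ is small. We get the lower bound $-\alpha-\kappa\sigma^{-1/2}$, and conclude
by \eqref{Phi}.
\proofend

\medskip
\noindent\textbf{Cases (c) and (d).}
We only assume $\delta\to0$ and $n\delta\to\infty$. Take $N=n^{3/4}\delta^{3/8}$ and
$Z:=N/\sqrt\delta$. Then $Z/\ell\to\infty$, $\ell\sqrt\delta\to\infty$ and
$Z^2=\sqrt\delta\,n\ell^2$.

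Let $\chi:\RR\to(0,\infty)$ be even, Lipschitz and piecewise $C^1$, and equal to a
multiple of $\ee^{-|s|}$ for large $|s|$. Put $g_k:=Z\chi(\sqrt\delta(k-m/2))$,
where $m$ is chosen so that $g_0/\ell\to1$. Then $m=\OO(\delta^{-1/2}\log n)=\oo(n)$
and $\sum1/g_k=\OO(1/(\ell\sqrt\delta))\to0$, so Lemma \ref{tube} applies, with
\[
 A(g)\sim N\int_\RR\frac{\chi'^2}{4\chi},\qquad
 \sum_kg_k^2\sim n\ell^2\int_\RR\chi^2.
\]
Given $\vare>0$, choose points $s_0<\cdots<s_j$ with
$\sum_i(\chi(s_i)-\chi(s_{i-1}))^2/(s_i-s_{i-1})>\int\chi'^2-\vare$. Apply the
Cauchy--Schwarz inequality to the increments of $X$ between the corresponding
times. If $\eta$ is small, this gives $Q_n\geq(\int\chi'^2-2\vare)\delta n\ell^2$ on
the event of Lemma \ref{tube}, where also $X_n^2=\OO(\ell^2)=\oo(\delta n\ell^2)$.
So this event lies in $E_n(1-\delta)$ if $0<\sigma<\int(\chi'^2/2-\chi^2)$ and
$\vare,\eta$ are small. Optimizing over multiples of $\chi$ gives the lower bound
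$-\Phi(G_\chi)$ whenever
\[
 G_\chi:=\int_\RR\Bigl(\frac{\chi'^2}2-\chi^2\Bigr)\Big/
 \Bigl(\int_\RR\frac{\chi'^2}{4\chi}\Bigr)^2
\]
is positive. Let $\chi_*$ be the even function, decreasing on $\RR_+$, with
$\chi_*(0)=1$ and $\chi_*'^2=2\chi_*^3/(1-\chi_*)$. The substitution $y=\chi_*(s)$
leads to beta integrals:
\[
 \int_\RR\chi_*'^2=\frac{3\sqrt2\pi}4,\qquad
 \int_\RR\chi_*^2=\frac{\sqrt2\pi}8,\qquad
 \int_\RR\frac{\chi_*'^2}{4\chi_*}=\frac{\sqrt2\pi}4.
\]
Thus $G_{\chi_*}=2^{3/2}/\pi$. Truncate $\chi_*$ at the height $1-\vare$, and
continue it exponentially below the height $\vare$. This gives admissible functions
$\chi$ with $G_\chi\to G_{\chi_*}$ as $\vare\downarrow0$. We have proved the lower
bound in (c), and also $\PP(E_n(1-\delta))\geq\exp(-Kn^{3/4}\delta^{3/8})$ in (d).

Finally, let $B$ be the constant of Lemma \ref{confine} for $\sigma=\eta=1$ and
$U=(1,2)$, and use that lemma with the level $\ell=1/(4B\delta)$ instead. On its
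event, $Q_n-X_n^2\geq n\ell/(2B)\geq2\delta S_n$ for large $n$. Hence
$\PP(E_n(1-\delta))\geq\ee^{-Kn\delta}$, which completes the lower bound in (d).
\proofend

\section{Proof of the upper bounds in Theorem \ref{main_E}}

The first lemma shows that the cost of a set $J$ of exceptional steps and the cost
of confinement during the other steps add up. For $J\subset\{1,\ldots,n\}$, let
\[
 S_J^\circ:=\sum_{k\in\{1,\ldots,n\}\setminus J}(X_{k-1}-\oX_n)^2.
\]

\begin{Lem}\label{decouple}
Let $\cJ_n$ be a non-random family of at most $\ee^{\oo(N)}$ subsets of
$\{1,\ldots,n\}$, and let $\omega_k$ be measurable functions on $\RR_+^2$, possibly
depending on $n$. Suppose that, uniformly in $J\in\cJ_n$, the set $J$ has $\oo(n)$
elements, is a union of $\oo(N)$ intervals, and satisfies
$\prod_{k\in J}\sup_x\EE_x\ee^{\omega_k(x,X_1)}\leq\ee^{\oo(N)}$. Put
$\Sigma_J:=\sum_{k\in J}\omega_k(X_{k-1},X_k)$. Then for all $G,R,\eta>0$,
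\begin{multline*}
 \limsup_{n\to\infty}\frac1N\log\PP\Bigl(\oX_n\leq R\ell,\ \
 \frac{S_J^\circ}{n\ell^2}\leq G\Bigl(\frac{\Sigma_J^+}N\Bigr)^2+\eta
 \ \text{ for some }J\in\cJ_n\Bigr)\\
 \leq-\Phi(G)+\sqrt{\eta/G}.
\end{multline*}
\end{Lem}

\noindent\textbf{Proof.}
It suffices to estimate the probability for each $J$, uniformly. Fix
$a,\alpha\geq0$ and $\sigma>0$. Let $t:=\sqrt{3\sigma/\gamma}$, $L:=t\ell$ and
$T_a:=\sum_{k\notin J}(X_{k-1}-a\ell)^2$. By the Markov property and Lemma \ref{FK},
applied on each interval of the complement of $J$,
\[
 \EE\ee^{\Sigma_J^+-T_a/L^3}\leq\EE\ee^{\Sigma_J-T_a/L^3}+\EE\ee^{-T_a/L^3}
 \leq\ee^{-\gamma N/t+\oo(N)}.
\]
As $\gamma/t-\sigma/t^3=\kappa\sigma^{-1/2}$, Markov's inequality gives
\begin{equation}\label{joint}
 \PP(\Sigma_J^+\geq\alpha N,\ T_a\leq\sigma n\ell^2)
 \leq\exp\{-(\alpha+\kappa\sigma^{-1/2})N+\oo(N)\}.
\end{equation}
Also $\PP(\Sigma_J\geq\Phi(G)N)\leq\ee^{-\Phi(G)N+\oo(N)}$. Given $\vare>0$, the
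rest of our event is covered by finitely many events of the form \eqref{joint}.
Namely, let $a$ and $\alpha$ run over the multiples of $\vare$ in $[0,R]$ and in
$[0,\Phi(G)]$, respectively, and take
$\sqrt\sigma=\sqrt G(\alpha+\vare)+\sqrt\eta+\vare$. By \eqref{Phi}, we have
$\alpha+\kappa\sigma^{-1/2}\geq\Phi(G)-\vare-(\sqrt\eta+\vare)/\sqrt G$. Now let
$\vare\downarrow0$.
\proofend

\begin{Lem}\label{localize}
There is a constant $K$ such that, if $0<\delta\leq1$ and $n\delta\geq K$, then
\begin{itemize}
\item[\textup{(i)}] for all $z\geq1/\delta$, we have
 $\PP(E_n(1+\delta)\cap\{X_n\geq z\})\leq K\ee^{-\delta z/K}$;
\item[\textup{(ii)}] for all $s\geq\delta^{-3/4}$, we have
\[
 \PP\Bigl(E_n(1-\delta)\cap\Bigl\{S_n>s^2\text{ or }
 \max_{k\leq n}X_k>8\delta^{1/4}s\Bigr\}\Bigr)
 \leq K\ee^{-n\delta/K}+Kn\ee^{-\delta^{3/4}s/K}.
\]
\end{itemize}
\end{Lem}

\noindent\textbf{Proof.}
(i) On $E_n(1+\delta)\cap\{z\leq X_n<7z/6\}$ we have $\oX_n\leq X_n/2$ and
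$S_n\leq X_n^2/(2\delta)$. With $m:=\lceil8/\delta\rceil$, some $k\in[n-m,n)$
therefore satisfies $X_k\leq\oX_n+\sqrt{S_n/m}\leq7z/8$. Applying Lemma
\ref{expo}(i) at the first time $k\geq n-m$ with $X_k\leq7z/8$ bounds the
probability by $K\ee^{-\delta z/K}$. Replace $z$ by $(7/6)^jz$ and sum over
$j\geq0$.

(ii) Let $\Omega_0$ be the event that $\delta S_n\geq2K_1n(1+\oX_n)$ and
$\delta S_n\geq\oX_n^2$. By Lemma \ref{spread} with $T=2K_1K_2/\delta$, the first
inequality fails with probability at most $\ee^{-n\delta/K}$. If it holds and the
second one fails, then $\oX_n>2n$, and fewer than $4/\delta$ indices $k<n$ have
$X_k\leq\oX_n/2$. So $X_k>n$ for some $k\leq\lceil4/\delta\rceil$. By Lemma
\ref{expo}(i), we obtain $\PP(\Omega_0)\geq1-K\ee^{-n\delta/K}$.

Put $z:=8\delta^{1/4}s$. On $\Omega_0\cap\{S_n\leq4s^2\}$ we have $\oX_n\leq z/4$,
so at most $16S_n/z^2\leq\delta^{-1/2}$ indices $k<n$ have $X_k\geq z/2$. If the
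sample exceeds $z$, it must then pass from below $z/2$ to above $z$ in at most
$2\delta^{-1/2}$ steps. By Lemma \ref{expo}(i), this has probability at most
$Kn\ee^{-\delta^{3/4}s/K}$. If the sample does not exceed $z$, while $S_n>s^2$ and
$E_n(1-\delta)$ occurs, then
\[
 Q_n(z)=Q_n\geq2\delta S_n-\oX_n^2\geq\delta S_n\geq K_1n(1+\oX_n)+\delta s^2/2.
\]
By Lemma \ref{expo}(ii), this has probability at most $\ee^{-\delta^{3/4}s/K}$.
Replace $s$ by $2^js$ and sum these two bounds over $j\geq0$.
\proofend

\medskip
\noindent\textbf{Case (d) and the finiteness of $\Gamma$.}
Take $N=n^{3/4}\delta^{3/8}$ and $s=\sqrt n\,\ell$, so that $\delta^{3/4}s=N$. Lemma
\ref{localize}(ii) and \eqref{spread_cor} give
\[
 \PP(E_n(1-\delta))\leq K\ee^{-n\delta/K}+Kn\ee^{-N/K}.
\]
Since $N\geq n^{3/8}$, this proves the upper bound in (d). It also shows that
$\PP(E_n(r))\leq\exp(-n^{3/4}/K)$ for fixed $r\in(0,1)$ and large $n$. The same
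holds for fixed $r>1$, by \eqref{spread_cor} and Lemma \ref{localize}(i) with
$\delta=\min\{r-1,1\}$ and $z=\sqrt{2\delta}\,n^{3/4}$. Comparing with the lower
bound in (a), we get $\Gamma(r)<\infty$.
\proofend

\medskip
For cases (a)--(c), fix $\rho>0$, and call events negligible if their probability is
$\OO(\ee^{-\rho N})$. As $\rho$ is arbitrary, such events may be discarded. Use
Lemma \ref{localize} with $z$ a large multiple of $N/\delta$, or with $s$ a large
multiple of $\sqrt n\,\ell$, and then use \eqref{spread_cor}. Here
$\delta:=\min\{|r-1|,1\}$ in case (a), and $n\delta/N\to\infty$ in all three cases.
We find $R$ such that, on $E_n(r)$ and outside a negligible event,
\begin{equation}\label{apriori}
 S_n\leq Rn\ell^2,\quad\oX_n\leq R\ell;\qquad
 X_n\leq RN\ \text{ in (a)};\qquad
 \max_{k\leq n}X_k\leq\frac{RN}{\sqrt\delta}\ \text{ in (c)}.
\end{equation}
We work on this event. The constants $K$ below do not depend on $\vare$.

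\medskip
\noindent\textbf{Case (a).}
Fix $G>\Gamma(r)$ and $p\in(0,1)$ with $\Gamma(r)<p^2G$. For small $\vare>0$, let
$M:=\lceil6R/\vare^2\rceil$, $z_i:=2^{-i}\vare N$ and $n_i:=\#\{k<n:X_k>z_i\}$. For
large $n$ we have $\oX_n\leq z_M/2$, so
\[
 \sum_{i=1}^Mz_i^2n_i\leq\frac43\sum_{k<n}X_k^2\bbone_{\{X_k>z_M\}}
 \leq\frac{16}3S_n\leq6RN^2.
\]
Hence some level $z=z_i$, $1\leq i\leq M$, satisfies $z^2n_i\leq\vare^2N^2$. Let
$J=\{k_1<\cdots<k_j\}$ be the set of $k\leq n$ with $X_{k-1}\lor X_k>z$. Then
$j\leq2n_i+1$, so $(j+1)z^2\leq3\vare^2N^2$ and $j\leq3\cdot4^M$. Consider
\[
 f:=(0,\ z,\ X_{k_1}\lor z,\ \ldots,\ X_{k_j}\lor z).
\]
The sequence $X_k\lor z$ stays at $z$ during the steps outside $J$. So $f$ ends at
$X_n\lor z$, and its steps after the first one are $(X_{k-1}\lor z,X_k\lor z)$,
$k\in J$. As $\Lambda$ is convex and vanishes on the diagonal,
$\Lambda(x\lor z,y\lor z)\leq\Lambda(x,y)$. With $\omega_k:=p\Lambda$, we obtain
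$A(f)\leq\theta_*\vare N+\Sigma_J/p$, and by homogeneity,
\[
 F_r(f)\leq\Gamma(r)A(f)^2\leq G\Sigma_J^2+K\vare^2N^2.
\]
The vector of increments of $f$ differs from $(0,(\Delta_k)_{k\in J})$ by at most
$z$ in each coordinate. The vector of its non-final terms differs from
$(0,(X_{k-1}-\oX_n)_{k\in J})$ by at most $2z$ in each coordinate. Both differences
have Euclidean norm at most $4\vare N$. By \eqref{apriori}, the quantities $X_n^2$,
$S_n$ and $Q_n\leq4S_n+2(X_n-\oX_n)^2$ are at most $KN^2$. Moreover,
$n(1+\oX_n)=\oo(N^2)$, so by Lemma \ref{expo}(ii),
\[
 \sum_{k\notin J}\Delta_k^2\leq Q_n(\vare N)\leq2\sqrt\vare N^2
\]
outside an event which is negligible for small $\vare$. Comparing the definition
of $E_n(r)$ with \eqref{F_parts}, we get
\[
 S_J^\circ\leq F_r(f)+K\sqrt\vare N^2\leq G\Sigma_J^2+K\sqrt\vare N^2.
\]
By Lemma \ref{expo}(iii), Lemma \ref{decouple} applies to the family of all sets
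with at most $3\cdot4^M$ elements. Let $\vare\downarrow0$, and then
$G\downarrow\Gamma(r)$.
\proofend

\medskip
\noindent\textbf{Case (b).}
Let $q\in(4/3,2)$. The function $\vartheta(s)=1/(1+s)$ has
$\int_0^\infty(\vartheta^2-\vartheta')^2=4/3$. Cutting it off smoothly, we obtain a
$C^2$ function $\vartheta$, supported in some interval $[0,M]$, with
$\vartheta(0)=1$ and $\int_0^\infty(\vartheta^2-\vartheta')^2<q$. Let $J$ consist of
the last $\lceil M/\delta\rceil$ steps, and put
\[
 \theta_k:=\delta\vartheta(\delta(n-k)),\qquad
 \omega_k(x,y):=\theta_ky-u(\theta_k)x.
\]
Then $\EE_x\ee^{\omega_k(x,X_1)}=\ee^{w(\theta_k)}$ and
$\sum_{k\in J}w(\theta_k)=\OO(1)$. Summation by parts gives
$\Sigma_J=\delta X_n-\sum_{k\in J}d_kX_{k-1}$, where, by \eqref{uw},
\[
 d_k:=u(\theta_k)-\theta_{k-1}
 =\delta^2(\vartheta^2-\vartheta')(\delta(n-k))+\OO(\delta^3).
\]
So $\sum_Jd_k^2\leq q\delta^3$ for large $n$, and
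$\oX_n\sum_J|d_k|=\OO(\delta\ell)=\oo(N)$. With $D:=S_n-S_J^\circ$, the
Cauchy--Schwarz inequality yields
$\delta X_n\leq\Sigma_J^++\sqrt{q\delta^3D}+\oo(N)$. Since $2\delta S_n\leq X_n^2$,
\[
 \delta^3S_J^\circ\leq\frac12\bigl(\Sigma_J^++\oo(N)+\sqrt{q\delta^3D}\bigr)^2
 -\delta^3D\leq\frac{(\Sigma_J^++\oo(N))^2}{2-q},
\]
where we maximized over $D$. Lemma \ref{decouple} applies with $\cJ_n=\{J\}$, any
$G>1/(2-q)$ and any $\eta>0$. It remains to let $q\downarrow4/3$.
\proofend

\medskip
\noindent\textbf{Case (c).}
Put $Z:=N/\sqrt\delta$, so that $\delta n\ell^2=NZ$ and $\ell=\oo(Z)$. The
assumption $n^{2/5}\delta\to\infty$ means that $\delta\ell\to\infty$. Hence both
$n(1+\oX_n)$ and $\oX_n^2$ are $\oo(NZ)$. On $E_n(1-\delta)$ we have
\begin{equation}\label{E_minus}
 2\delta S_n+(X_n-\oX_n)^2\leq Q_n+\oX_n^2.
\end{equation}
Use Lemma \ref{expo}(ii) with $(z,t)=(RZ,\delta^{1/4}Z^2)$, and with
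$(z,t)=(\vare Z,\sqrt\vare NZ)$ for a small $\vare$. Outside negligible events, it
gives
\[
 Q_n\leq2\delta^{1/4}Z^2,\qquad Q_n(\vare Z)\leq2\sqrt\vare NZ.
\]
In particular, $\max_k|\Delta_k|=\oo(Z)$, and $X_n=\oo(Z)$ by \eqref{E_minus}.

Let $X^*:=\max_{k\leq n}X_k$. Put $J:=\{k\leq n:X_{k-1}>\vare^2Z\}$ if
$X^*>\vare Z$, and $J:=\emptyset$ otherwise. By \eqref{apriori},
$\#J=\OO(\delta^{-1/2})=\oo(N/\log n)$. Write $Q_J:=\sum_{k\in J}\Delta_k^2$ and
$D:=\sum_{k\in J}X_{k-1}^2$. Then $Q_n\leq Q_J+Q_n(\vare Z)$ and
$D=(1+\oo(1))(S_n-S_J^\circ)$, so \eqref{E_minus} gives
\begin{equation}\label{S_c}
 S_J^\circ\leq\frac{Q_J}{2\delta}-D+2\sqrt\vare\,n\ell^2.
\end{equation}
Suppose $J\ne\emptyset$. The sample rises to $X^*$ and comes back to $\oo(Z)$ by
steps of size $\oo(Z)$. Hence each level $y\in(2\vare X^*,X^*)$ is crossed by at
least two steps $k\in J$, and $X_{k-1}=y+\oo(Z)$ for these steps. Since
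$\int_0^1\sqrt{y(1-y)}\,\dd y=\pi/8$, integrating over the levels gives
\[
 \sum_{k\in J}|\Delta_k|\sqrt{X_{k-1}(1-X_{k-1}/X^*)}
 \geq(1-K\vare)\frac\pi4(X^*)^{3/2}.
\]
By the Cauchy--Schwarz inequality, the square of the left-hand side is at most
$D\sum_J\Delta_k^2(1/X_{k-1}-1/X^*)$. Together with the inequality of arithmetic and
geometric means, this yields
\[
 \sum_{k\in J}\frac{\Delta_k^2}{4X_{k-1}}
 \geq3\cdot\frac{Q_J}{12X^*}+(1-K\vare)\frac{\pi^2(X^*)^3}{64D}
 \geq(1-K\vare)\Bigl(\frac{\pi^2Q_J^3}{432D}\Bigr)^{1/4}.
\]
By \eqref{Lambda}, the left-hand side is $(1+\oo(1))\sum_J\Lambda(X_{k-1},X_k)$.
With $\omega_k:=(1-\vare)\Lambda$, we obtain
\[
 \frac{Q_J}{2\delta}-D
 \leq\frac{1+K\vare}{2\delta}\Bigl(\frac{432\,\Sigma_J^4D}{\pi^2}\Bigr)^{1/3}-D
 \leq(1+K\vare)\frac{2^{3/2}}\pi\,\delta^{-3/2}\Sigma_J^2,
\]
again by maximizing over $D$. The resulting bound is trivial if $J=\emptyset$. In
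view of \eqref{S_c} and Lemma \ref{expo}(iii), Lemma \ref{decouple} applies to the
family of sets with $\OO(\delta^{-1/2})$ elements, with $G=(1+K\vare)2^{3/2}/\pi$
and $\eta=2\sqrt\vare$. Letting $\vare\downarrow0$ completes the proof of Theorem
\ref{main_E}.
\proofend

\appendix
\vspace*{5mm}
\noindent{\bf\Large Appendices}

\section{Exponential inequalities for critical CBI processes}

In both appendices we assume \eqref{assumptions} and $C=2$.

\begin{Lem}\label{expo}
There is a constant $K_1\geq1$ such that
\begin{itemize}
\item[\textup{(i)}] $\PP_x(\max_{k\leq m}X_k\geq z)\leq K_1\ee^{-z/(K_1m)}$ for
 $m\in\NN$ and $0\leq x\leq7z/8$;
\item[\textup{(ii)}] $\PP(Q_n(z)\geq K_1n(1+\oX_n)+t)\leq\ee^{-t/(K_1z)}$ for
 $n\in\NN$, $z\geq1$ and $t>0$.
\end{itemize}
Moreover,
\begin{itemize}
\item[\textup{(iii)}] $\sup_{x\in\RR_+}\EE_x\ee^{p\Lambda(x,X_1)}<\infty$ for every
 $p\in(0,1)$.
\end{itemize}
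\end{Lem}

\noindent\textbf{Proof.}
(i) Let $\theta=\vare/m$ with a small constant $\vare$. By \eqref{uw}, the first $m$
iterates of $u$ at $\theta$ lie in $[\theta,15\theta/14]$. Hence
$\EE_x\ee^{\theta X_m}\leq K\ee^{15\theta x/14}\leq K\ee^{15\theta z/16}$. Apply
Doob's inequality to the submartingale $\ee^{\theta X_k}$.

(ii) By \eqref{uw}, $\EE_x\ee^{\theta(\Delta_1-\tau)}\leq\ee^{K\theta^2(1+x)}$ for
small $|\theta|$. So for some $K_0$ we have the Bernstein inequality
\begin{equation}\label{Bernstein}
 \PP_x(|\Delta_1|>s)\leq K_0\exp\Bigl\{-\frac{s^2}{K_0(1+x+s)}\Bigr\},
 \qquad x,s\in\RR_+.
\end{equation}
Let $\lambda:=1/(6K_0z)$. For $x,s\leq z$ we have
$\lambda s^2\leq s^2/(2K_0(1+x+s))$. Thus, for $x\leq z$,
\[
 \EE_x\exp\bigl(\lambda\Delta_1^2\bbone_{\{X_1\leq z\}}\bigr)
 \leq1+\int_0^z2\lambda s\,\ee^{\lambda s^2}\PP_x(|\Delta_1|>s)\,\dd s
 \leq\ee^{K\lambda(1+x)}.
\]
Therefore $\EE\exp\{\lambda Q_n(z)-K\lambda n(1+\oX_n)\}\leq1$, and Markov's
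inequality applies.

(iii) We have $\Lambda(x,\xi_x+\xi')\leq\Lambda(x,\xi_x)+\theta_*\xi'$, and the two
terms are independent. Chernoff's bound on each side of the mean gives
$\PP(\Lambda(x,\xi_x)>t)\leq2\ee^{-t}$, while $w(p\theta_*)<\infty$.
\proofend

\begin{Lem}\label{spread}
There is a constant $K_2\geq1$ such that for all $n\in\NN$ and $T\in[2,n]$,
\[
 \PP\bigl(K_2S_n\leq nT(T+\oX_n)\bigr)\leq\ee^{-n/(K_2T)}.
\]
\end{Lem}

\noindent\textbf{Proof.}
We may assume that $T$ is an integer. The variables $\Delta_k-\tau$ are martingale
differences with conditional variance $2X_{k-1}+V_0$. Hence
$\EE_x(X_j-X_i)^2\geq\sum_{k=i}^{j-1}(2x+2\tau k+V_0)$, and the identity
$S_T=T^{-1}\sum_{0\leq i<j<T}(X_j-X_i)^2$ gives $\EE_xS_T\geq T^2(x+T)/K$. By
\eqref{Bernstein}, the conditional fourth moments are at most $K(1+X_{k-1})^2$, so
Burkholder's inequality gives $\EE_x(X_k-x)^4\leq Kk^2(x+k)^2$. As
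$S_T\leq\sum_{k<T}(X_k-x)^2$, we get $\EE_xS_T^2\leq KT^4(x+T)^2$. Finally,
$\EE_x\oX_T\leq x+\tau T$. By the inequalities of Paley--Zygmund and Markov, there
are $p,\vare\in(0,1)$, independent of $x$ and $T$, such that
\[
 \PP_x\bigl(S_T\geq\vare T^2(T+\oX_T)\bigr)\geq p.
\]
On this event, simultaneously for all $a\in\RR_+$,
\[
 \sum_{k<T}(X_k-a)^2=S_T+T(a-\oX_T)^2
 \geq\vare T^2(T+a)-\frac{\vare^2T^3}4\geq\frac\vare2T^2(T+a).
\]
Consider $j:=\lfloor n/T\rfloor$ consecutive blocks of length $T$. By the Markov
property, the number of blocks in which this happens dominates a binomial variable
with parameters $j$ and $p$. It therefore exceeds $jp/2$ with probability at least
$1-\ee^{-jp/8}$. Take $a=\oX_n$ and sum over these blocks.
\proofend

\medskip
Let $N,\ell\to\infty$ with $N\ell=n$, and let $R,R'>0$. Taking $T=\sqrt{K_2}\,\ell$
and $T=K_2R\ell/R'$, we obtain for large $n$
\begin{equation}\label{spread_cor}
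 \PP(S_n\leq n\ell^2)\leq\ee^{-N/K_2^{3/2}},\qquad
 \PP(S_n\leq Rn\ell^2,\ \oX_n\geq R'\ell)\leq\ee^{-R'N/(K_2^2R)}.
\end{equation}

\section{Small deviations of the sample variance}\label{app_small}

Let $\cG:=y\partial_y^2+\tau\partial_y$ be the generator of $\cY$. Fix $a\in\RR_+$
and put $V(y):=(y-a)^2$. Since $V(y)\to\infty$, Sturm--Liouville theory provides a
ground state for the operator of Remark \ref{oscillator}. In the variable $y$, it is
a function $h$, smooth and strictly positive on $\RR_+$, such that
\[
 \cG h=(V-\gamma_a)h,\qquad\int_0^\infty h^2y^{\tau-1}\,\dd y=1,\qquad
 \gamma_a=\cK+\cV,
\]
where $\cK:=\int_0^\infty h'^2y^\tau\,\dd y$ and
$\cV:=\int_0^\infty Vh^2y^{\tau-1}\,\dd y$. For large $y$ the function $y^\tau h'$ is
strictly increasing, so square integrability forces $h'<0$ there. Thus $h$ is
bounded, and by It\^o's formula,
\begin{equation}\label{martingale}
 \frac{h(\cY_t)}{h(\cY_0)}\exp\int_0^t(\gamma_a-V(\cY_s))\,\dd s,\qquad t\in\RR_+,
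\end{equation}
is a martingale.

\begin{Lem}\label{FK}
For all $a\in\RR_+$ and $\eta>0$ there is $K$ such that, for all sufficiently large
$L$,
\[
 \sup_{x\in\RR_+}\EE_x\exp\Bigl\{-\frac1{L^3}\sum_{k<m}(X_k-aL)^2\Bigr\}
 \leq K\ee^{-(\gamma-\eta)m/L},\qquad m\in\NN.
\]
\end{Lem}

\noindent\textbf{Proof.}
We may assume $\eta<\gamma$. Put $\gamma':=\gamma_a-\eta/2$. The set
$\{V\leq\gamma'\}$ is compact, so $\vare(\gamma'-V)\leq\eta h/2$ on $\RR_+$ for some
$\vare>0$. This means that $\cG(h+\vare)\leq(V-\gamma')(h+\vare)$. As $h+\vare$ is
bounded away from $0$ and $\infty$, It\^o's formula gives
\[
 \sup_{y\in\RR_+}\EE_y\exp\Bigl\{-\int_0^TV(\cY_t)\,\dd t\Bigr\}
 \leq K\ee^{-\gamma'T}<\ee^{-(\gamma-\eta)T}
\]
for a suitably large $T$. We claim that, for $m=\lfloor TL\rfloor$ and large $L$, the
supremum in the lemma is at most $\ee^{-(\gamma-\eta)T}$. It suffices to consider
starting points with $x_L/L\to y\in[0,\infty]$. If $y<\infty$, use
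\eqref{diffusion}. If $y=\infty$, then by Doob's inequality
$\min_{k\leq m}X_k\geq x_L/2$ with probability tending to one, so the expectation
tends to $0$. For general $m$, apply the Markov property on blocks of length
$\lfloor TL\rfloor$.
\proofend

\begin{Lem}\label{confine}
Let $\sigma,\eta>0$, and let $U\subset(0,\infty)$ be a non-empty bounded open
interval. There is a constant $B$ such that, whenever $\ell$ and $n/\ell$ are
sufficiently large, the event
\[
 S_n\leq\sigma n\ell^2,\qquad\max_{k\leq n}X_k\leq B\ell,\qquad X_n/\ell\in U,\qquad
 n\ell/B\leq Q_n\leq Bn\ell
\]
has probability at least $\exp\{-(\kappa\sigma^{-1/2}+\eta)n/\ell\}$.
\end{Lem}

\noindent\textbf{Proof.}
Let $\vare>0$, and choose $a$ with $\gamma_a\leq\gamma+\vare$. Put
$L:=\ell\sqrt{\sigma/(\cV+\vare)}$ and $U':=(\ell/L)U$; the latter does not depend on
$\ell$. After the change of measure by \eqref{martingale}, $\cY$ is a conservative
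one-dimensional diffusion whose speed measure $h^2y^{\tau-1}\,\dd y$ is a
probability measure, so it is positive recurrent. By the ergodic theorem and
convergence to equilibrium, the new probability of
\[
 F_T:=\Bigl\{\Bigl|\frac1T\int_0^TV(\cY_t)\,\dd t-\cV\Bigr|<\vare,\ \cY_T\in U'\Bigr\}
\]
has a positive limit as $T\to\infty$. The convergence is uniform over starting points
in the compact set $\{0\}\cup\overline{U'}$, since the hitting times of $1$ from these
points are tight. On $F_T$ the density \eqref{martingale} is at most
$K\ee^{(\cK+\vare)T}$. We can therefore fix $T$ such that $\PP_y(F_T)\geq3p$ for all
these starting points, where $p:=\ee^{-(\cK+2\vare)T}$. For large $B'$, the
probability is still at least $2p$ if we also require $\sup_{t\leq T}\cY_t<B'$ and
$\int_0^T\cY_t\,\dd t>1/B'$. This holds uniformly in $y$ by the comparison theorem.

Split the $n$ steps into $\lfloor n/(TL)\rfloor$ blocks of nearly equal lengths
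$m\sim TL$. If $X_0=\OO(L)$, then $Q_m-2\sum_{k<m}X_k$ is the sum of
$m(V_0+\tau^2)$ and a martingale with variance $\OO(L^3)$, so it is $\oo(L^2)$ in
probability. Now use \eqref{diffusion} and the portmanteau theorem. From every starting
point in $\{0\}\cup LU'$, with probability at least $p$, a block satisfies
\[
 \sum_{k<m}(X_k-aL)^2\leq(\cV+\vare)mL^2,\quad\max_{k\leq m}X_k\leq B'L,\quad
 X_m\in LU',\quad\frac{L^2}{B'}\leq Q_m\leq3B'TL^2.
\]
If all blocks do so, then the event of the lemma occurs with a suitable $B$. By the
Markov property, this has probability at least $\ee^{-(\cK+2\vare)n/L}$. Finally, the
inequality $s\sqrt t\leq2((s+t)/3)^{3/2}$ gives
\[
 (\cK+2\vare)\frac nL
 =\frac{(\cK+2\vare)\sqrt{\cV+\vare}}{\sqrt\sigma}\,\frac n\ell
 \leq\frac2{\sqrt\sigma}\Bigl(\frac{\gamma+4\vare}3\Bigr)^{3/2}\frac n\ell,
\]
and it suffices to choose $\vare$ small.
\proofend

\medskip
Lemma \ref{confine} with $\sigma=1$ and the first bound in \eqref{spread_cor} show
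that $\kappa\geq K_2^{-3/2}$. In particular, $\gamma>0$.

\end{document}
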